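# Radial basis function kernels over non-smooth distances: on the existence problem for polyhedral norms and Wasserstein spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods are often carried over to new kinds of data by inserting a suitable distance into a radial profile. When the Gaussian profile produces indefinite matrices, one may hope that another profile or length-scale will succeed. This paper decides the question for every polyhedral norm. Either the norm has the form $\|Wx\|_1$, and the Laplacian profile works, or the only positive definite radial kernels are a constant plus a nugget. No regularity of the profile is assumed, and the inputs may be confined to an arbitrarily small convex body. Consequently, the Earth Mover's Distance admits a non-trivial radial kernel if and only if its ground metric is a tree metric. Over a geodesic ground space, the $p$-Wasserstein distance admits one if and only if $p=1$ and the space is a real tree, or $p\le2$ and the space is an interval. No $p$-Wasserstein distance admits one on images of $2\times2$ pixels. The proofs develop the non-stationarity relation of Candelieri, Ponti and Archetti. The local form of the distance varies with the pair of inputs, and positive definiteness forces these local forms to be consistent.

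## 1 Introduction

### 1.1 Motivation

Gaussian Process (GP) regression and Support Vector Machines require a Positive Definite (PD) kernel. Applications usually provide a distance $D$, and the common practice is to set $k(x,y)=\varphi(D(x,y))$ for some *profile* $\varphi$. Many distances used in Machine Learning are piecewise linear. Examples are the Earth Mover's Distance (EMD) between histograms, the Kolmogorov–Smirnov distance and the sorted $\ell_1$ norms. EMD kernels have long been used in image classification (Zhang et al., 2007), and their definiteness is raised as an unresolved issue by Gardner et al. (2018).

A counterexample for one profile leaves all the others open: Matérn, rational quadratic, compactly supported, or learned from data. The basic question is therefore:

*For which distances does there exist any non-trivial PD radial kernel?*

For norms, this problem goes back to Schoenberg (1938) and Eaton (1981).

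Our starting point is an observation of Candelieri et al. (2022), who study the numerical fitting of GP models over univariate discrete measures. They rewrite the Wasserstein squared exponential kernel in terms of weight vectors and find two phenomena. Under the binary ground metric it becomes a Laplacian kernel, which is not differentiable. In general it is *non-stationary*, with length-scales that depend on the pair of inputs through the optimal transport plan.

We turn these phenomena into a test for the existence of a kernel. Call *crease* a piece of hyperplane across which the distance changes slope. After averaging along a line, the creases between nearby inputs determine the norms of certain feature vectors. The creases between distant inputs determine their inner products. The profile enters only through scalar factors, so a mismatch between the two kinds of creases rules out all non-trivial profiles at once.

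### 1.2 Related works

The Laplacian kernel of a norm is PD exactly when the norm embeds isometrically in $L_1$ (Bretagnolle et al., 1966). For arbitrary continuous profiles on the whole space, non-existence was proved for $\ell_\infty^3$ by Misiewicz (1989). It was proved for $\ell_q^3$, $q>2$, by Zastavnyi (1993) and independently by Lisitskii. Zastavnyi's criterion also applies to other norms that are sufficiently flat in one direction. Koldobsky (2009) reviews this history.

The general necessary condition is embeddability in $L_0$ (Koldobsky, 2009, 2011). Every three-dimensional normed space satisfies it (Kalton et al., 2007), so it says nothing about histograms with four bins. To the best of our knowledge, the polyhedral case had not been classified, even in dimension three. These results also assume that the kernel is PD on the entire vector space, whereas histograms fill only a simplex.

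For Wasserstein distances, PD radial kernels are known on the line (Kolouri et al., 2016; Bachoc et al., 2018) and, for $p=1$, on trees (Le et al., 2019). Godard (2010) proved that the EMD norm embeds isometrically in $L_1$ only for tree metrics. This decides when the Laplacian profile is PD for all length-scales. Other negative results concern particular kernels (Vert, 2008; Feragen et al., 2015), or rely on supports of unbounded size (Naor and Schechtman, 2007; Andoni et al., 2018). On a fixed finite dataset, a sufficiently small length-scale always gives a PD matrix, and De Plaen et al. (2020) study Wasserstein exponential kernels on finite datasets.

### 1.3 Contributions

The paper establishes:

- a complete solution of the existence problem for **polyhedral norms**, for arbitrary profiles and arbitrary convex domains with non-empty interior (Theorem 2);
- a complete solution for the **EMD over any ground metric**, and a necessary condition for any ground cost (Theorem 4);
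- non-existence for **every continuous ground cost** on a space containing a simple closed curve, which includes learned costs (Theorem 5);
- a complete solution for **$\mathcal W_p$ over any geodesic space**, for $1\le p<\infty$ (Theorem 6).

### 1.4 Organization of the paper

Sec. 2 fixes the notation and describes transport costs in weight coordinates. Sec. 3 develops the averaging argument and treats norms. Sec. 4 treats probability measures and draws the consequences for GP regression. Sec. 5 works out examples, and Sec. 6 discusses limitations. Appendix A removes all regularity assumptions on the profile.

## 2 Background

### 2.1 Radial kernels

A *dissimilarity* on a set $\mathcal X$ is a symmetric function $D\ge0$ that vanishes exactly on the diagonal. A kernel is called PD if all its kernel matrices are positive semidefinite.

A *profile* is any function $\varphi:[0,\infty)\to\mathbb R$, not necessarily measurable. It is **valid** on $(\mathcal X,D)$ if $\varphi(D)$ is PD. Equivalently, there is a feature map $\Phi$ into a Hilbert space with

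$$\langle\Phi(x),\Phi(y)\rangle=\varphi(D(x,y)).$$

A profile is **trivial** if it is constant on $(0,\sup D)$. Its kernel is then a constant plus a nugget (a multiple of $\mathbf 1_{x=y}$), except possibly at pairs attaining $\sup D$. Replacing $D$ by a positive power of $D$ does not affect the existence of a non-trivial valid profile.

### 2.2 Polyhedral norms and Optimal Transport

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual unit ball $B^*$. For $\|\theta\|=1$, consider the face

$$F_\theta=\{w\in B^*:\langle w,\theta\rangle=1\}.$$

Its support function is the directional derivative of the norm:

$$h_\theta(y)=\lim_{\varepsilon\downarrow0}\frac{\|\theta+\varepsilon y\|-1}{\varepsilon}=\max_{w\in F_\theta}\langle w,y\rangle .$$

The norm is *polyhedral* if $B^*$ is a polytope. It is *of $\ell_1$ type* if $\|x\|=\|Wx\|_1$ for some matrix $W$. This means that $B^*$ is a zonotope, that is, a finite sum of segments. We use the following classical result.

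**Fact A** (see Bolker, 1969). *A polytope is a zonotope if and only if all its two-dimensional faces are centrally symmetric.*

A *ground cost* is a dissimilarity $c$ on a set $Z$. We write $\mathcal P(Z)$ for the finitely supported probability measures on $Z$. For finitely supported non-negative measures of equal mass, let

$$\mathcal T_c(\mu,\nu)=\min_\pi\sum_{x,y}c(x,y)\pi(x,y),$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$. If $c$ is the $p$-th power of a metric, then $\mathcal T_c=\mathcal W_p^p$. If $c$ is a metric on a finite set, Kantorovich–Rubinstein duality shows that $\mathcal T_c(\mu,\nu)$ is a polyhedral norm of $\mu-\nu$, which we call the *EMD norm*.

A metric is a *tree metric* if every finite subset embeds isometrically in an edge-weighted tree.

**Fact B** (Buneman, 1974; Godard, 2010). *For a metric $c$ on a finite set, the following are equivalent:*

- *$c$ is a tree metric;*
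- *for all $x,y,z,w$, the largest of $c(x,y)+c(z,w)$, $c(x,z)+c(y,w)$ and $c(x,w)+c(y,z)$ occurs at least twice;*
- *the EMD norm is of $\ell_1$ type.*

### 2.3 Nearby versus distant pairs of measures

Take $Z=\{0,1,2\}$ with the squared Euclidean cost. Between $\delta_0$ and $\delta_2$, transport costs $4$ per unit of mass. Between two nearby measures of full support, a transfer from $0$ to $2$ costs only $2$ per unit, because the mass at $1$ acts as a relay. The next two lemmas describe this non-stationarity in general. Both are elementary, and relay mass is also the device behind the embeddings of Andoni et al. (2018).

For a finite $R\subseteq Z$, let $c^R(x,y)$ be the least total cost of a chain from $x$ to $y$ whose intermediate points, if any, lie in $R$. This is again a ground cost. For a finite $S$, the restriction of $c^S$ to $S$ is a metric. We denote its EMD norm by $\|\cdot\|_S$.

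**Lemma 1.** *Let $\zeta$ be a positive measure with finite support $R$. Let $\alpha,\beta$ be finitely supported non-negative measures with the same mass, at most $\min_{z\in R}\zeta(z)$. Then*

$$\mathcal T_c(\zeta+\alpha,\zeta+\beta)=\mathcal T_{c^R}(\alpha,\beta).$$

*In particular, if $\mu_0$ has support $S$, then $\mathcal T_c(\mu,\mu')=\|\mu-\mu'\|_S$ for all $\mu,\mu'\in\mathcal P(S)$ near $\mu_0$.*

**Proof.** Route an optimal plan for $c^R$ along cheapest chains without repeated points. No relay has to pass on more mass than it holds. Leaving the rest of $\zeta$ in place gives the inequality $\le$.

Conversely, regard the atoms of $\alpha$, $\beta$ and $\zeta$ as separate nodes. A plan from $\zeta+\alpha$ to $\zeta+\beta$ gives a flow from $\alpha$ to $\beta$ that is conserved at the nodes of $\zeta$. Decomposing it into paths and cycles gives $\ge$.

For the last claim, take $\zeta=(1-\lambda)\mu_0$ with $\lambda$ small. QED.

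**Lemma 2.** *For finite $S,S'\subseteq Z$, the function $\mathcal T_c$ is continuous on $\mathcal P(S)\times\mathcal P(S')$. It is affine on each cell cut out by the hyperplanes $\mu(A)=\nu(B)$, where $A\subseteq S$, $B\subseteq S'$ and $(A,B)\ne(\emptyset,\emptyset),(S,S')$.*

**Proof.** By linear programming duality, $\mathcal T_c$ is a maximum of finitely many linear functions, hence continuous. A basis of the transport problem is a spanning tree of the complete bipartite graph. Removing one of its edges shows that the corresponding entry of the basic plan has the form $\mu(A)-\nu(B)$. Primal feasibility of a basis is therefore constant on each open cell. Dual feasibility does not depend on the marginals. So one basis is optimal throughout the cell. QED.

## 3 On the incompatibility between creases and positive definiteness

We first reduce the problem to continuous profiles near the origin. We then prove the averaging formula and derive two kinds of obstruction from it.

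### 3.1 Obstructions definition

Let $(\mathcal Y,D')$ have bounded dissimilarity. A profile $\varphi$ is *valid at small scales* on $\mathcal Y$ if $\varphi(\lambda D')$ is PD for all sufficiently small $\lambda>0$. We call $\mathcal Y$ an **obstruction** if every continuous profile valid at small scales is constant near $0$. This property is unchanged if $D'$ is replaced by a positive power.

We say that $(\mathcal X,D)$ *contains small copies* of $\mathcal Y$ if, for every sufficiently small $\lambda>0$, there is a map $j:\mathcal Y\to\mathcal X$ with $D(jy,jy')=\lambda D'(y,y')$.

**Lemma 3.** *Let $(\mathcal X,D)$ be one of the following:*

*(a) a convex subset of $\mathbb R^d$, $d\ge2$, with non-empty interior and the distance of a polyhedral norm;*

*(b) $(\mathcal P(Z),\mathcal T_c)$, with $|Z|\ge3$.*

*If $\mathcal X$ contains small copies of an obstruction, then every valid profile on $\mathcal X$ is trivial.*

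The proof is in Appendix A.

**Remark 1.** To prove that $\mathcal Y$ is an obstruction, we may assume that $\varphi$ is $C^1$ on $(0,\infty)$ and that $r\varphi'(r)$ is bounded on bounded intervals. Indeed, $\tilde\varphi(r)=\int_0^1\varphi(\lambda r)\,d\lambda$ is continuous and valid at small scales. It satisfies $r\tilde\varphi'=\varphi-\tilde\varphi$, so if it is constant near $0$, then so is $\varphi$.

### 3.2 Averaging along a line

Fix any norm on $\mathbb R^d$ and a unit vector $\theta$, and write $h=h_\theta$. A *contrast* is a finitely supported real measure on $\mathbb R^d$ of total mass zero. For contrasts $\sigma=\sum_i\sigma_i\delta_{y_i}$ and $\tau=\sum_j\tau_j\delta_{y'_j}$, put

$$E(\sigma,\tau)=-\sum_{i,j}\sigma_i\tau_j\,h(y_i-y'_j).$$

This form need not be symmetric, because $h$ need not be even.

Let $\varphi$ be continuous and valid on a neighbourhood of the segment from $0$ to $2\eta\theta$, where $\eta>0$. Its feature map $\Phi$ is continuous. For $k\in\{0,1\}$ and small $\varepsilon>0$, define

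$$Y_k^\varepsilon(\sigma)=\varepsilon^{-1/2}\sum_i\sigma_i\int_{k\eta}^{(k+1)\eta}\Phi(t\theta+\varepsilon y_i)\,dt .$$

Finally, let $\omega=\varphi(0)-\varphi$ and $\Omega(r)=\int_0^r\omega$.

**Lemma 4.** *As $\varepsilon\downarrow0$,*

$$\|Y_k^\varepsilon(\sigma)\|^2\to2\,\Omega(\eta)\,E(\sigma,\sigma),\tag{1}$$

$$\langle Y_1^\varepsilon(\sigma),Y_0^\varepsilon(\tau)\rangle\to\big[\Omega(2\eta)-2\,\Omega(\eta)\big]E(\sigma,\tau).\tag{2}$$

**Proof.** We first show that, for every $y$ and every compactly supported Lipschitz function $\rho$,

$$\frac1\varepsilon\int_0^\infty\rho(t)\big[\omega(\|t\theta+\varepsilon y\|)-\omega(t)\big]dt\ \longrightarrow\ -h(y)\int_0^\infty\rho'(t)\,\omega(t)\,dt.\tag{3}$$

The function $n(s)=\|s\theta+y\|$ is $1$-Lipschitz, and $n(s)-s\to h(y)$ as $s\to\infty$. Hence $1-n'$ is non-negative and integrable on $(0,\infty)$.

Put $N(t)=\|t\theta+\varepsilon y\|=\varepsilon n(t/\varepsilon)$. Almost everywhere, $\omega(N)=(\Omega\circ N)'+\omega(N)(1-N')$. After integration by parts, the left side of (3) equals

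$$-\rho(0)\frac{\Omega(\varepsilon\|y\|)}{\varepsilon}-\int_0^\infty\rho'(t)\frac{\Omega(N(t))-\Omega(t)}{\varepsilon}\,dt+\int_0^\infty\rho(\varepsilon s)\,\omega(\varepsilon n(s))\,(1-n'(s))\,ds .$$

Since $\omega(0)=0$, the first term tends to $0$, and so does the third by dominated convergence. In the second term, $|N(t)-t|\le\varepsilon\|y\|$, so the quotient is bounded on the support of $\rho$. It tends to $\omega(t)h(y)$ for every $t>0$. This proves (3).

Now let $\rho_m(t)=(\eta-|t-m\eta|)_+$. Contrasts annihilate constants, so

$$\langle Y_k^\varepsilon(\sigma),Y_l^\varepsilon(\tau)\rangle=-\sum_{i,j}\frac{\sigma_i\tau_j}{\varepsilon}\int_{\mathbb R}\rho_{k-l}(t)\big[\omega(\|t\theta+\varepsilon(y_i-y'_j)\|)-\omega(|t|)\big]dt .$$

For $k=l$, formula (3) shows that the half-lines $t>0$ and $t<0$ contribute $\Omega(\eta)E(\sigma,\tau)$ and $\Omega(\eta)E(\tau,\sigma)$ in the limit. This gives (1).

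For $k=1$ and $l=0$, only $t>0$ contributes, and $-\int_0^\infty\rho_1'\,\omega=\Omega(2\eta)-2\Omega(\eta)$. This gives (2). QED.

Formula (1) sees only the even part of $h$, whereas (2) also sees the odd part. The next theorem exploits this difference.

### 3.3 Obstruction via an asymmetric face

**Theorem 1.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$. If some face $F_\theta$ is a two-dimensional polygon that is not centrally symmetric, then the unit ball is an obstruction.*

**Proof.** We construct contrasts with $E(\sigma,\sigma)=0$ and $E(\sigma,\tau)\ne0$. They are supported in the plane through the origin parallel to $F=F_\theta$. On this plane, $h$ is the support function of a translate of $F$.

Let $e_1,\dots,e_m$ be pairwise non-parallel unit vectors giving the directions of the sides of $F$. Choose non-zero vectors $u_i\perp e_i$ in the plane. Since $F$ is not centrally symmetric, we may number them so that the sides with outer normals $u_1$ and $-u_1$ have different lengths $l_+\ne l_-$. One of these lengths may be zero. Choose the signs so that $\langle u_i,e_1\rangle>0$ for $i\ge2$. Set

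$$\sigma=\sum_{I\subseteq\{1,\dots,m\}}(-1)^{|I|}\delta_{u_I},\qquad u_I=\sum_{i\in I}u_i .$$

The symmetric polygon $F-F$ is a sum of segments parallel to the $e_i$. Therefore

$$h(y)+h(-y)=\sum_i w_i|\langle e_i,y\rangle|$$

for suitable weights $w_i$. The image of $\sigma$ under $y\mapsto\langle e_i,y\rangle$ is zero, because the terms indexed by $I$ and $I\cup\{i\}$ cancel for $i\notin I$. Hence $E(\sigma,\sigma)=0$.

Next consider $G(y)=\sum_I(-1)^{|I|}h(y+u_I)$ on the plane. The function $h$ is locally linear away from the lines $\mathbb Ru_i$. Near a point of the open ray through $\pm u_1$, it equals a linear function plus $\frac12l_\pm|\langle e_1,\cdot\rangle|$.

Take $y_0=-su_1$ with $0<s<1$. If $I\not\subseteq\{1\}$, then $y_0+u_I$ lies off the line $\mathbb Ru_1$, by our choice of signs. For all but finitely many $s$, these points lie off the other lines too. Fix such an $s$. The two remaining points, $y_0$ and $y_0+u_1$, lie on opposite rays of $\mathbb Ru_1$. Thus, near $y_0$,

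$$G(y)=\text{an affine function}+\tfrac12(l_--l_+)\,|\langle e_1,y\rangle| .$$

So there are $y,y'$ with $G(y)\ne G(y')$. The contrast $\tau=\delta_{-y}-\delta_{-y'}$ satisfies $E(\sigma,\tau)=G(y')-G(y)\ne0$.

Now let $\varphi$ be continuous and valid at small scales. After rescaling, it is valid on the unit ball. Fix $\eta<1/2$. By (1), $Y_1^\varepsilon(\sigma)\to0$ while $Y_0^\varepsilon(\tau)$ stays bounded. By (2) and the Cauchy–Schwarz inequality, $\Omega(2\eta)=2\Omega(\eta)$. Since this holds for every $\eta<1/2$,

$$\frac{\Omega(\eta)}{\eta}=\lim_{k\to\infty}\frac{\Omega(2^{-k}\eta)}{2^{-k}\eta}=\omega(0)=0 .$$

Hence $\omega$ vanishes near $0$. QED.

This yields the first main result.

**Theorem 2.** *Let $\|\cdot\|$ be a polyhedral norm on $\mathbb R^d$, and let $\mathcal X$ be a convex set with non-empty interior. A non-trivial valid profile on $\mathcal X$ exists if and only if the norm is of $\ell_1$ type.*

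**Proof.** If $\|x\|=\|Wx\|_1$, then $e^{-\|x-y\|}$ is a product of one-dimensional Laplacian kernels, hence PD.

Otherwise, by Fact A, $B^*$ has a two-dimensional face that is not centrally symmetric. Since $B^*$ is centrally symmetric, this face is proper. Thus $d\ge3$ and the face equals $F_\theta$ for some $\theta$. The set $\mathcal X$ contains small copies of the unit ball, so Theorem 1 and Lemma 3 apply. QED.

**Remark 2.** The same dichotomy holds for variograms and for Hilbertian transformations of the distance. If $f(D)$ is conditionally negative definite, then $e^{-f}$ is a valid profile (Schoenberg, 1938). In the negative case, $f$ must therefore be constant on $(0,\sup D)$.

### 3.4 Obstruction via non-stationarity

For a general transport cost, a crease may appear between two distant regions without being present inside one of them. This also excludes every non-trivial profile.

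**Theorem 3.** *Let $(\mathcal Y,D)$ be bounded. Suppose that it contains two families $\mu(z)$ and $\nu(z)$, indexed by $z=(t,s)$ near $0\in\mathbb R^2$, such that*

$$D(\mu(z),\mu(z'))=N_1(z-z'),\qquad D(\nu(z),\nu(z'))=N_2(z-z'),$$

$$D(\mu(z),\nu(z'))=D_0+\ell_1t+\ell_2t'+\ell_3s+\ell_4s'+\gamma|s-s'|.$$

*Here $N_1,N_2$ are norms, the $\ell_i$ are real, $D_0>0$ and $\gamma\ne0$. If $N_1$ is differentiable at $(1,0)$, then $\mathcal Y$ is an obstruction.*

**Proof.** Rescale $t$ in each family so that $N_1(1,0)=N_2(1,0)=1$. Let $\varphi$ be as in Remark 1. For a small $\lambda$, let $\Phi$ be a feature map of the valid profile $\psi=\varphi(\lambda\,\cdot)$.

Apply Lemma 4 to $\Phi\circ\mu$ and to $\Phi\circ\nu$, with $\theta=(1,0)$, $\sigma=\delta_{(0,1)}-\delta_0$, $k=0$ and $\eta$ small. Call the resulting vectors $U^\varepsilon$ and $V^\varepsilon$. For $N_1$, the function $h$ is linear, so $E(\sigma,\sigma)=0$. By (1), $U^\varepsilon\to0$ and $V^\varepsilon$ stays bounded.

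On the other hand, define

$$\Psi(v)=\int_0^\eta\!\!\int_0^\eta\psi(D_0+\ell_1t+\ell_2t'+v)\,dt\,dt' .$$

For small $\eta$, this function is $C^1$ near $0$, and

$$\langle U^\varepsilon,V^\varepsilon\rangle=\frac{\Psi((\ell_3+\ell_4)\varepsilon)-\Psi((\ell_3+\gamma)\varepsilon)-\Psi((\ell_4+\gamma)\varepsilon)+\Psi(0)}{\varepsilon}\ \longrightarrow\ -2\gamma\,\Psi'(0).$$

Hence $\Psi'(0)=0$. Dividing by $\eta^2$ and letting $\eta\to0$ gives $\psi'(D_0)=0$. Therefore $\varphi'(\lambda D_0)=0$ for all small $\lambda$. QED.

## 4 Radial kernels over probability measures

We begin with what nearby pairs of measures reveal.

**Theorem 4.** *Let $c$ be a ground cost on a set $Z$ with at least two points.*

*(i) Suppose that, for some finite $S\subseteq Z$, the metric $c^S$ on $S$ is not a tree metric. Then every valid profile on $(\mathcal P(Z),\mathcal T_c)$ is trivial.*

*(ii) If $c$ is a metric, the EMD admits a non-trivial valid profile if and only if $c$ is a tree metric.*

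**Proof.** (i) By Facts A and B and Theorem 1, the unit ball of $\|\cdot\|_S$ is an obstruction. By Lemma 1, $\mathcal P(Z)$ contains small copies of it. Lemma 3 concludes.

(ii) If $c$ is a metric, then $c^S=c$, and necessity follows from (i). If $c$ is a tree metric, Fact B shows that $e^{-\mathcal T_c}$ is PD on $\mathcal P(S)$ for every finite $S$, hence on $\mathcal P(Z)$. QED.

To go further we need distant pairs. The next lemma translates Theorem 3 into a condition on the ground cost.

**Lemma 5.** *Let $c$ be a ground cost on a finite set $Z$. Let $a\ne a'$ and $b,b'\notin\{a,a'\}$, where $b=b'$ is allowed. Put $S=\{a,a',b,b'\}$, $u=\delta_a-\delta_b$ and $u'=\delta_{a'}-\delta_{b'}$. Assume that:*

*(H1) $\|su+s'u'\|_S=|s|\,\|u\|_S+|s'|\,\|u'\|_S$ for all real $s,s'$;*

*(H2) for some $x,y\in Z$, the function $g=c(\cdot,y)-c(\cdot,x)$ satisfies*

$$\min\{g(a),g(a')\}>\max\{g(b),g(b')\}.$$

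*Then $(\mathcal P(Z),\mathcal T_c)$ is an obstruction.*

**Proof.** By (H2), $x\ne y$. Choose any third point $w\in Z$, and put $S'=\{x,y,w\}$ and $A=\{a,a'\}$. Choose $\mu_0\in\mathcal P(S)$ and $\kappa>0$ so that distinct subsets of $S$ have masses differing by more than $3\kappa$. In particular, $\mu_0$ has support $S$. Let $m=\mu_0(A)$ and

$$\nu_{r,\xi}=r\delta_x+(1-r-\xi)\delta_y+\xi\delta_w,\qquad |r-m|\le\kappa,\quad0\le\xi<\kappa .$$

For $\xi=0$, an optimal plan sends to $x$ the mass with the largest values of $g$. So the slope of $r\mapsto\mathcal T_c(\mu_0,\nu_{r,0})$ changes at $r=m$, from $-\min_Ag$ to $-\max_{S\setminus A}g$. By (H2), this function is not affine.

By continuity, $r\mapsto\mathcal T_c(\mu_0,\nu_{r,\xi})$ is not affine for some small $\xi>0$. Fix such a $\xi$, and fix $r\in(m-\kappa,m+\kappa)$ at which this function is not locally affine. Put $\nu_0=\nu_{r,\xi}$, which has support $S'$.

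Consider a hyperplane $\mu(A')=\nu(B)$ of Lemma 2 through $(\mu_0,\nu_0)$. Passing to complements, we may assume $x\in B$. Then $\nu_0(B)$ is one of $1$, $1-\xi$, $r$ and $r+\xi$.

- The value $1$ gives the excluded pair $(S,S')$.
- The value $1-\xi$ is not the $\mu_0$-mass of any set.
- The values $r$ and $r+\xi$ are within $2\kappa$ of $m$, which forces $A'=A$. At most one of them equals $m$.

Since $\mathcal T_c$ is not locally affine at $(\mu_0,\nu_0)$, exactly one hyperplane passes through this point. By Lemma 2, near this point,

$$\mathcal T_c(\mu,\nu)=\text{an affine function}+\gamma\,|\mu(A)-\nu(B)|,\qquad\gamma\ne0 .$$

Moreover $\mathcal T_c(\mu_0,\nu_0)>0$, because $\nu_0$ has an atom of mass $\xi$ and $\mu_0$ has none.

Set $\mu(t,s)=\mu_0+t(u-u')+su$, so that $\mu(t,s)(A)=m+s$. Let $\nu(t,s)$ be an affine parametrization of the triangle $\mathcal P(S')$ around $\nu_0$ with $\nu(t,s)(B)=m+s$. By Lemma 1, the cost within each family is given by a norm. By (H1),

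$$N_1(t,s)=|t+s|\,\|u\|_S+|t|\,\|u'\|_S,$$

which is differentiable at $(1,0)$. Theorem 3 applies. QED.

**Theorem 5.** *Let $Z$ be a topological space containing a simple closed curve, and let $c$ be any continuous ground cost. Then every valid profile on $(\mathcal P(Z),\mathcal T_c)$ is trivial.*

**Proof.** Fix $o\in Z$ and let

$$\bar c(x,y)=c^{\{o\}}(x,y)=\min\{c(x,y),\,c(x,o)+c(o,y)\}.$$

This is a continuous ground cost. By Lemma 1, the map $\mu\mapsto(1-\lambda)\delta_o+\lambda\mu$ pulls $\mathcal T_c$ back to $\lambda\mathcal T_{\bar c}$ for $\lambda\le1/2$. By Lemma 3, it suffices to verify (H1) and (H2) for $\bar c$ on a finite set.

Take $x\ne y$ on the curve, and let $g=\bar c(\cdot,y)-\bar c(\cdot,x)$. Then $g(y)<0<g(x)$. Only countably many values can be taken by $g$ on an entire non-degenerate subarc. Choose $v\in(g(y),g(x))$ different from all of them.

Consider either of the two arcs joining $x$ to $y$. On it, the sets $\{g>v\}$ and $\{g<v\}$ are non-empty, and their union is dense. By connectedness, their closures meet. This gives a point $z$ on one arc and a point $z'$ on the other. Since $g(z)=g(z')=v$, neither is an endpoint, so $z\ne z'$.

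Choose $a,b$ near $z$ and $a',b'$ near $z'$, with $g>v$ at $a,a'$ and $g<v$ at $b,b'$. Then (H2) holds.

If the points are close enough, both $\bar c(a,b)$ and $\bar c(a',b')$ are smaller than every cost between $\{a,b\}$ and $\{a',b'\}$. In transporting the positive part of $su+s'u'$ to its negative part, every unit of mass then pays at least the cost of its own pair. Transport within the pairs attains this bound, which proves (H1). QED.

The last ingredient is a local version of the theorem of Zastavnyi (1993) and Lisitskii. The underlying idea, integration over a plane, is Zastavnyi's. We include a proof because we need the statement on a ball.

**Lemma 6.** *For $2<p<\infty$, the unit ball of $\ell_p^3$ is an obstruction.*

**Proof.** By Remark 1 and rescaling, assume that $\varphi$ is valid on the ball and that $|r\varphi'(r)|\le C$ on $(0,2]$. For $|s|<1/2$ and small $\eta$, put $Y(s)=\int_{[0,\eta]^2}\Phi(s,y)\,dy$. Expanding the square and changing variables gives

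$$\|Y(s+\varepsilon)-Y(s)\|^2\le2\eta^2\varepsilon^2\int_{[-\eta/\varepsilon,\eta/\varepsilon]^2}\big|\varphi(\varepsilon\|(1,y)\|_p)-\varphi(\varepsilon\|y\|_p)\big|\,dy .$$

The integrand tends to $0$ pointwise as $\varepsilon\downarrow0$. It is at most $\frac Cp\log(1+\|y\|_p^{-p})$, which is integrable on $\mathbb R^2$ because $p>2$.

Thus $Y$ has zero derivative and is constant. Dividing by $\eta^2$ and letting $\eta\to0$ gives $\Phi(s,0)=\Phi(0,0)$. Hence $\varphi(|s|)=\varphi(0)$ for $|s|<1/2$. QED.

We can now state the second main result. Recall that a geodesic metric space is a *real tree* exactly when it contains no simple closed curve. Every finite subset of a real tree spans an edge-weighted tree (Chiswell, 2001).

**Theorem 6.** *Let $Z$ be a geodesic metric space with at least two points, and let $1\le p<\infty$. Then $(\mathcal P(Z),\mathcal W_p)$ admits a non-trivial valid profile if and only if*

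- *$p=1$ and $Z$ is a real tree, or*
- *$1<p\le2$ and $Z$ is isometric to an interval of $\mathbb R$.*

**Proof.** Sufficiency is known. The tree case is in Theorem 4. On an interval, $\mathcal W_p^p$ is the integral of the $p$-th power of the absolute difference of the quantile functions. For $p\le2$ this is conditionally negative definite, so $e^{-\mathcal W_p^p}$ is PD (Schoenberg, 1938).

For necessity, work with $\mathcal T_c=\mathcal W_p^p$ and suppose that a non-trivial valid profile exists.

Place three atoms of mass $1/3$ near three distinct interior points of a geodesic segment. In terms of their positions, $\mathcal T_c=\frac13\|x-x'\|_p^p$. Lemmas 6 and 3 give $p\le2$. Theorem 5 shows that $Z$ is a real tree.

Suppose now that $p>1$ and that $Z$ has a branch point $o$. For every small $r$, there are points $a,a',a''$ on three different branches, each at distance $r$ from $o$. After division by $r^p$, the cost is $1$ between $o$ and each of them, and $2^p$ between any two of them.

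Apply Lemma 5 to this four-point cost, with $b=b'=x=o$ and $y=a''$. On $S=\{a,o,a'\}$, the metric $c^S$ is that of a path with middle point $o$, so (H1) holds. Also

$$g(a)=g(a')=2^p-1>1=g(o),$$

so (H2) holds. Varying $r$ gives small copies of an obstruction, which contradicts Lemma 3. A real tree without branch points is isometric to an interval. QED.

For GP regression, these failures cannot be repaired by a fixed amount of artificial noise.

**Corollary 1.** *Let $\mathcal X$ be a convex body in a finite-dimensional normed space, or $\mathcal P(Z)$ with $Z$ finite. Suppose that all valid profiles on $\mathcal X$ are trivial, and let $\varphi$ be continuous and non-trivial. Draw $N$ independent inputs from a distribution $P$ of full support, and let $\mathbf K_N$ be their kernel matrix. There is $\kappa>0$, independent of $N$, such that*

$$\Pr\big[\lambda_{\min}(\mathbf K_N)\le-\kappa N\big]\ge1-\kappa^{-1}e^{-\kappa N}.$$

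**Proof.** The kernel $k=\varphi(D)$ is not PD. Choose distinct inputs $x_i$ and coefficients $a_i$ with $\sum a_ia_jk(x_i,x_j)=-2$. Choose disjoint neighbourhoods $U_i$ of the $x_i$ such that $k$ varies by at most $(\sum|a_i|)^{-2}$ on each $U_i\times U_j$.

By Hoeffding's inequality, outside an event of exponentially small probability, each $U_i$ receives $N_i\ge NP(U_i)/2$ inputs. Give each of these inputs the coefficient $a_i/N_i$, and give all other inputs the coefficient $0$. The resulting vector has quadratic form at most $-1$ and squared norm $O(1/N)$. QED.

## 5 Examples and results

We apply the criteria to some distances in common use.

**Images.** Take four pixels forming a unit square, with cost $\|x-y\|_2^p$. In the metric $c^S$, the sides have length $1$ and the diagonals have length $\min\{2,2^{p/2}\}>1$. The largest sum in Fact B occurs only once, so Theorem 4 applies.

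**Cyclic histograms.** Take $m$ equally spaced bins on a circle, with the $p$-th power of arc length as cost. Then $c^Z$ is a multiple of the cycle metric, which is not a tree metric for $m\ge4$.

**Sorted $\ell_1$ norms.** Let $\|x\|=\sum_iw_i|x|_{(i)}$, where $|x|_{(1)}\ge\dots\ge|x|_{(d)}$, $w_1\ge\dots\ge w_d\ge0$, $w_1>0$ and $d\ge3$. Take $\theta$ with positive non-increasing coordinates, tied exactly in positions $i,i+1,i+2$. Then $F_\theta$ is a possibly degenerate hexagon. Its opposite sides have lengths $\sqrt2(w_i-w_{i+1})$ and $\sqrt2(w_{i+1}-w_{i+2})$. A non-trivial kernel therefore requires the weights to be in arithmetic progression.

In that case

$$\|x\|=w_d\|x\|_1+\frac{w_1-w_2}{2}\sum_{i<j}\big(|x_i+x_j|+|x_i-x_j|\big),$$

which is of $\ell_1$ type. These are the OSCAR norms of Bondell and Reich (2008).

**Kolmogorov–Smirnov distance.** On $m$ ordered bins, this is the $\ell_\infty^{m-1}$ distance on the convex body of cumulative weights. The dual ball has triangular faces exactly when $m\ge4$.

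| Distance | A non-trivial PD radial kernel exists |
|---|---|
| EMD, any ground metric | exactly for tree metrics |
| $\mathcal W_p$ on a pixel grid of size at least $2\times2$ | never |
| $\mathcal W_p$ on $m\ge4$ cyclic bins | never |
| $\mathcal W_p$ on a real tree with a branch point | exactly for $p=1$ |
| $\mathcal W_p$ on an interval | exactly for $p\le2$ |
| Sorted $\ell_1$ norm, $d\ge3$ | exactly for OSCAR weights |
| Kolmogorov–Smirnov on $m\ge2$ bins | exactly for $m\le3$ |

Theorem 1 also reaches beyond polyhedral norms. On $\mathbb R^3$, the norm $\|x\|_2+\varepsilon\|x\|_\infty$ has a triangular dual face in the direction $(1,1,1)$. A continuous profile that is constant near $0$ has a locally constant feature map. So for every $\varepsilon>0$, all continuous PD radial kernels of this norm are constant.

## 6 Conclusions

We have determined when a non-trivial radial kernel exists for three families: all polyhedral norms, the EMD over all ground metrics, and $\mathcal W_p$ over all geodesic spaces. In each family, such a kernel exists only where an exponential kernel was already known to be PD. Elsewhere, no choice of profile, length-scale or nugget helps. A non-trivial PD kernel must then use more than the distance, as sliced constructions do.

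Three limitations remain. For a finite support and a cost that is not a metric, Theorem 4 and Lemma 5 give necessary conditions only. Norms that are not polyhedral are not classified. Finally, the arguments use a continuum of inputs and do not bound the size of the smallest indefinite kernel matrix, so a particular dataset may still produce a PD matrix. Quantitative versions for histograms with a bounded number of counts are a natural next step.

## Appendix A Proof of Lemma 3

Let $\varphi$ be valid on $\mathcal X$, with feature map $\Phi$. Then $\|\Phi(x)\|^2=\varphi(0)$, and $\varphi$ is bounded on the range of $D$.

We use the double limit property (Grothendieck, 1952). For bounded sequences $(f_i)$ and $(g_j)$ in a Hilbert space, the two iterated limits of $\langle f_i,g_j\rangle$ agree whenever both exist. This follows by passing to weakly convergent subsequences.

**Step 1: the profile is continuous at small positive distances.** The space $\mathcal X$ contains an isometric copy of a ball $\{\|x\|<r_0\}$ in a plane with a polygonal norm. In case (a), take a planar section. In case (b), apply Lemma 1 to a three-point support.

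Fix $0<r<2r_0$ and a vertex $v$ of the unit polygon. Let $b_1,b_2$ be the basis dual to the two linear functionals that equal $1$ on the sides meeting at $v$. Put

$$x(s,t)=\tfrac r2v+sb_1+tb_2,\qquad y(s,t)=-x(s,t).$$

For small arguments,

$$\|x(s,t)-y(s',t')\|=r+\max\{s+s',\,t+t'\}.$$

We apply the double limit property three times.

1. Let $s_i,t_j\to0$ be all positive or all negative, and suppose that $\varphi(r+s_i)$ and $\varphi(r+t_j)$ converge. For the inputs $x(s_i,0)$ and $y(0,t_j)$, these two limits are the two iterated limits, so they agree. Since $\varphi$ is bounded, the one-sided limits $\varphi(r\pm)$ exist for every $r\in(0,2r_0)$.
2. The inputs $x(1/i,0)$ and $y(-1/j,0)$ give $\varphi(r+)=\varphi(r)$.
3. The inputs $x(1/i,1/i)$ and $y(-1/j,-1/j)$ give $\varphi(r+)=\varphi(r-)$.

So $\varphi$ is continuous on $(0,2r_0)$.

Now take non-zero $x_i,y_j\to0$ such that $\varphi(\|x_i\|)$ and $\varphi(\|y_j\|)$ converge. By continuity, these limits are the iterated limits of $\varphi(\|x_i-y_j\|)$, so they agree. Thus $\varphi(0+)$ exists.

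**Step 2: the profile is constant at small positive distances.** Let $\varphi_0$ be the continuous profile that equals $\varphi$ on $(0,r_0]$ and is constant afterwards.

Take distinct inputs $x_1,\dots,x_n$ with mutual dissimilarities below $r_0$. They lie in a finite-dimensional convex subset of $\mathcal X$ that has no isolated points and on which $D$ is continuous. Let $V_i$ be the mean of $\Phi$ over $M$ distinct points of this subset near $x_i$. As these points tend to $x_i$,

$$\langle V_i,V_j\rangle\to\varphi_0(D(x_i,x_j))+\mathbf 1_{i=j}\,\frac{\varphi(0)-\varphi(0+)}{M}.$$

Letting $M\to\infty$ shows that $\varphi_0$ is valid on every subset of diameter below $r_0$. It is therefore valid at small scales on the obstruction. Hence $\varphi$ equals a constant $\beta$ on some interval $(0,r_1)$.

**Step 3: the constant extends to all distances.** Fix $0<r<\sup D$. There are an input $x$ and a non-degenerate segment $J\subseteq\mathcal X$ on which $D(x,\cdot)=r$.

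- In case (a), take interior points $x,y$ at distance $r$, and move $y$ within a facet of the sphere centred at $x$.
- In case (b), take $z,z'$ with $c(z,z')>r$, a third point $z''$, and $x=\delta_z$. The function $\mathcal T_c(\delta_z,\cdot)$ is affine on the triangle $\mathcal P(\{z,z',z''\})$ and takes values on both sides of $r$. Its level set is the required segment.

Choose distinct points $x=x_0,x_1,\dots,x_n$ along a line, with $x_n\in J$ and $D(x_k,x_{k+1})<r_1$. For $k\ge1$, let $V_k$ be the mean of $\Phi$ over $M$ distinct points near $x_k$, chosen in $J$ when $k=n$. If these clusters are small enough, then

$$\langle\Phi(x),V_1\rangle=\beta,\qquad\langle\Phi(x),V_n\rangle=\varphi(r),\qquad\|V_k-V_{k+1}\|^2=\frac{2(\varphi(0)-\beta)}{M}.$$

Letting $M\to\infty$ with $n$ fixed gives $\varphi(r)=\beta$. QED.
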